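# A Quartic Law for Gradient Tracking with Uncoordinated Step-Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** With a common step-size, gradient tracking on a fixed undirected network converges for step-sizes of order $1/L$, however poorly the network is connected. This paper determines, up to absolute constants, what is lost when the step-sizes are uncoordinated. Let $\tau$ be the mixing time of a symmetric positive semidefinite mixing matrix, and let $\delta=1-\alpha_{\min}/\alpha_{\max}$ be the mismatch of the step-sizes. For smooth convex objectives with a strongly convex sum, the worst-case step-size threshold is of order $1/(L(1+\tau\delta^4))$. Thus a mismatch of order $\tau^{-1/4}$ is harmless, an arbitrary mismatch costs one factor of $\tau$, and no fixed positive mismatch admits a network-independent step-size. If every local objective is strongly convex, with condition number $\kappa$, and the step-sizes agree within a factor of two, the optimally tuned method needs $\Theta(\kappa+\tau\sqrt\kappa+\delta^4\tau\kappa)$ iterations per digit in the worst case. The same law holds for the adapt-then-combine, combine-then-adapt and mixed forms of the algorithm. The convergence proof uses a different multi-scale multiplier for each agent, built from resolvents of the network. The matching divergence occurs for scalar quadratics.

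**Keywords:** Distributed optimization, gradient tracking, uncoordinated step-sizes, mixing time, Zames–Falb multipliers

## I. INTRODUCTION

In distributed optimization, a group of agents minimizes a sum of private functions by exchanging vectors with neighbors. Gradient tracking does so at a geometric rate with constant step-sizes [1], [2]. An agent that selects its step-size from its own data will not select the same value as the others. It is therefore important to know how closely the step-sizes must agree, and what their disagreement costs.

Xu et al. [3] introduced adapt-then-combine gradient tracking with uncoordinated step-sizes. Nedić et al. [4] proved geometric convergence on fixed undirected graphs. Write $k_D=\alpha_{\max}/\alpha_{\min}$, let $\gamma$ be the spectral gap and let $N$ be the number of agents. For small $\gamma$, their conditions require $1-k_D^{-1}=O(\gamma/\kappa)$ and $\alpha_{\max}=O(\gamma^2/(L\sqrt{N\kappa}))$. Lü and Li [5] posed the question for time-varying directed graphs, and their small gain argument also keeps $k_D$ close to one. (That argument assumes $\|JR(k)\|<1$, where $J$ is the averaging matrix and $R(k)$ is row stochastic. This cannot hold, since $JR(k)\mathbf 1=\mathbf 1$. We use no result of [5].) Later analyses [6], [7] remove the restriction on $k_D$, but their step-size bounds still shrink with the connectivity.

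For a common step-size the picture is much better. On a fixed undirected graph with suitable weights, a step-size of order $1/L$ is admissible, independently of the network [8], [9]. Worst-case rates are studied in [10], [11]. NIDS [12], which is not a gradient-tracking method, permits local step-sizes $\alpha_i<2/L_i$, given one shared parameter that depends on $\alpha_{\max}$. To our knowledge, it has remained open whether gradient tracking keeps its network-independent step-size under a mismatch, and how the admissible step-size depends on that mismatch.

We answer both questions for fixed undirected networks, in terms of the quantity $\delta=1-k_D^{-1}$ that appears in [4], [5]. The contributions are as follows.

(i) Gradient tracking converges geometrically, at an explicit rate, whenever $\alpha_{\max}L(1+\tau\delta^4)$ is below an absolute constant. The condition does not involve $\kappa$, and it involves $N$ only through $\tau$.

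(ii) This condition is sharp up to the constant. In particular, the local rule $\alpha_i=c_0/L_i$ can diverge for every $c_0>0$, even when the $L_i$ are almost equal.

(iii) For strongly convex local objectives and $k_D\le2$, the optimally tuned worst-case complexity is $\Theta(\kappa+\tau\sqrt\kappa+\delta^4\tau\kappa)$. The last term is the price of the mismatch.

The proof uses exponentially weighted norms, as in [1], and the multipliers of Zames and Falb [13] in the weighted form of [14], [15]. The new ingredient is the choice of multiplier. It differs from agent to agent, and it cancels the leading effect of the mismatch at every time scale.

Section II states the problem and the assumptions. Section III presents the algorithms, the multiplier and the supporting lemmas. Section IV proves the main results, Section V gives a small example, and Section VI concludes. The Appendix proves the key inequality.

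## II. PROBLEM FORMULATION AND ASSUMPTIONS

*A. Notations*

For $a,b\in\mathbb C^N$, let $\langle a,b\rangle=\frac1N a^{\mathsf H}b$ and $\|a\|^2=\langle a,a\rangle$. The same notation applies to $N\times n$ arrays, summed over columns. We write $\mathbf 1$ for the all-ones vector and $J=\frac1N\mathbf 1\mathbf 1^{\mathsf T}$. The mean of $a$ is $\bar a$, and $\check a=a-Ja$. Products of vectors are entrywise. The symbol $\|\cdot\|_\infty$ denotes the maximum norm and its induced matrix norm, and $|\cdot|$ denotes the ordinary Euclidean norm. The letters $c$ and $C$ stand for positive absolute constants, and $\asymp$ means equality up to such constants.

*B. Problem formulation*

There are $N\ge2$ agents, and agent $i$ knows only $f_i$. They solve

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\frac1N\sum_{i=1}^N f_i(x). \tag{1}$$

**Assumption 2.1:** Each $f_i$ is convex with $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex with $\mu>0$.

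This covers the objectives considered in [5]. We denote the minimizer by $x^*$ and put $\kappa=L/\mu$.

*C. Communication Model*

**Assumption 2.2:** The mixing matrix $W$ is entrywise nonnegative, symmetric, stochastic and positive semidefinite. For a given number $\tau\ge4$,

$$\tau(W):=\sum_{k\ge0}\|W^k-J\|_\infty\le\tau .$$

Any symmetric stochastic matrix becomes positive semidefinite when it is averaged with $I$. The number $\tau(W)$ is comparable to the total variation mixing time. The spectral gap $\gamma$ satisfies $(1-\gamma)^k\le\|W^k-J\|_\infty\le\min\{2,\sqrt N(1-\gamma)^k\}$, so

$$1/\gamma\le\tau(W)\le(3+\log N)/\gamma .$$

Put $\Lambda=I-W$ and

$$\mathcal E(a)=\langle a,\Lambda a\rangle=\frac1{2N}\sum_{i,j}W_{ij}|a_i-a_j|^2 .$$

The nonzero eigenvalues of $\Lambda$ lie in $[1/\tau,1]$. Hence $\|\check a\|^2\le\tau\,\mathcal E(a)$.

## III. OPTIMIZATION ALGORITHM

*A. The gradient-tracking algorithms*

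Let $x(k)$ have rows $x_i(k)$, and let $\nabla F(x)$ have rows $\nabla f_i(x_i)$. Fix $W_1,W_2\in\{I,W\}$ and $D=\operatorname{diag}(\alpha_1,\dots,\alpha_N)$. Starting from an arbitrary $x(0)$ and from $y(0)=\nabla F(x(0))$, the agents iterate

$$\begin{aligned}x(k+1)&=Wx(k)-W_1Dy(k),\\ y(k+1)&=Wy(k)+W_2\big(\nabla F(x(k+1))-\nabla F(x(k))\big).\end{aligned}\tag{2}$$

The choice $W_1=W_2=I$ is DIGing [1]. The choice $W_1=W_2=W$ is the method of [3], [4]. It is also the Push-DIGing iteration of [5] with mixing matrix $W$, whose push-sum weights then remain equal to one. All our theorems hold for each of the four choices.

The step-sizes are nonnegative and not all zero. We write

$$\alpha=\max_i\alpha_i,\qquad \bar\alpha=\frac1N\sum_i\alpha_i,\qquad \delta=1-\frac{\min_i\alpha_i}{\alpha},\qquad D=\bar\alpha(I+E),\qquad e=E\mathbf 1 .$$

Then $\bar e=0$, and $\|e\|_\infty\le2\delta$ when $\delta\le1/2$.

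Put $\xi(k)=x(k)-\mathbf 1x^*$ and $g(k)=\nabla F(x(k))-\nabla F(\mathbf 1x^*)$. All sequences vanish at negative times. We identify a transfer function with its causal convolution operator. Define

$$Q_j(z)=W_j(zI-W)^{-1},\qquad G(z)=(z-1)Q_1DQ_2,\qquad \check G(z)=G(z)-\frac{\bar\alpha J}{z-1}.$$

**Lemma 3.1:** There is a sequence $\eta$ with $\eta(k+1)=\eta(k)-\bar\alpha\bar g(k)$ for $k\ge0$ such that

$$\xi=\mathbf 1\eta-\check Gg+\zeta,\qquad \|\zeta(k)\|=O\big((1-\tfrac1{2\tau})^k\big). \tag{3}$$

On $|z|\ge1-\frac1{2\tau}$, the function $\check G$ is holomorphic and $\|\check G\|\le8\alpha\tau$. On $|z|\ge1-\frac1{4\tau}$, we have $\|\check G'\|\le32\alpha\tau^2$.

**Proof:** The second line of (2) gives $y=(z-1)Q_2g+W^kv$, where $v=y(0)-W_2g(0)$ has mean zero. Hence $\xi=\xi^0-Gg$, with

$$\xi^0(k)=W^k\xi(0)-\sum_{j<k}W^{k-1-j}W_1DW^jv .$$

This sequence tends to a consensus vector $\mathbf 1\eta(0)$, with error $O((k+1)(1-1/\tau)^k)$. This proves (3).

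With $\check Q_j=Q_j-J/(z-1)$, we have $\check G=JD\check Q_2+\check Q_1D(z-1)Q_2$. For $|z|\ge1-\frac1{2\tau}$ and $0\le w\le1-1/\tau$, we have $|z-w|\ge(1-w)/2$. Thus $\|\check Q_j\|\le2\tau$ and $\|(z-1)Q_2\|\le3$, which bounds $\check G$. Cauchy's estimate bounds $\check G'$. ∎

*B. The multiplier*

The multiplier is used only in the analysis. Let $\beta\ge4$ and $d>0$ satisfy $\|e\|_\infty\le d\le\beta^{-2}$. For integers $m\ge0$, define

$$a_m=\frac{16^m}{\tau},\qquad b_m=\frac{8^m\sqrt d}{\tau},\qquad t_m=\frac{\beta d\tau}{4^m}.$$

Let $m_*$ be the largest $m$ with $t_mb_m=2^m\beta d^{3/2}\le\frac14$. Then

$$t_m^3b_m^2=\beta^3d^4\tau,\qquad t_{m_*}b_{m_*}>\tfrac18,\qquad \sum_{m\le m_*}2t_mb_m\le1. \tag{4}$$

All sums over $m$ below run from $0$ to $m_*$ unless stated otherwise. Set

$$v_0=\sum_{k\ge0}(W^k-J)e,\qquad v_m=(\Lambda+a_mI)^{-1}e\quad(1\le m\le m_*),\qquad v_{m_*+1}=0,$$

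and put $\theta_m=2(v_{m+1}-v_m)$. Then $\Lambda v_0=e$ and $\sum_m\theta_m=-2v_0$.

Since $W$ is stochastic, $\|(\Lambda+aI)^{-1}\|_\infty\le1/a$ for $a>0$. Together with Assumption 2.2, this gives $\|v_m\|_\infty\le d/a_m$ and $\|\Lambda v_m\|_\infty\le2d$. Therefore

$$\|\theta_m\|_\infty\le\frac{4d}{a_m}\le\frac{4t_m}\beta,\qquad \|\Lambda\theta_m\|_\infty\le8d. \tag{5}$$

In particular, the diagonal entries of $\Theta_m=\operatorname{diag}(t_m\mathbf 1+\theta_m)$ lie in $[0,2t_m]$. With $s=1-1/z$, define

$$T(s)=\sum_m\frac{b_m}{b_m+s}\Theta_m,\qquad M(z)=I+sT(s),$$

$$U(z)=M(z)G(z)-\frac{\bar\alpha J}{z-1}=M\check G+\frac{\bar\alpha}zTJ .$$

For $\rho=1-r\in(0,1)$ and a horizon $K$, write $\langle a,b\rangle_K=\sum_{k=0}^K\rho^{-2k}\langle a(k),b(k)\rangle$, with associated norm $\|\cdot\|_K$.

**Lemma 3.2:** On $|z|\ge1-b_0/4$, the functions $M$, $T$ and $U$ are holomorphic and $\|U'\|\le C\alpha\tau^2$. If $r\le b_0/8$, then for every $K$,

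$$\langle g,M\xi\rangle_K\ge\tfrac12\langle g,\xi\rangle_K. \tag{6}$$

**Proof:** In this region $\operatorname{Re}s\ge-b_0/3$, so $|b_m+s|\ge\frac23b_m$. Summing geometric series and using (4), we obtain

$$\|M\|\le4,\qquad\|T\|\le4t_0,\qquad\|M'\|\le Ct_0,\qquad\|T'\|\le Ct_0/b_0 .$$

We have $t_0\le\tau$, $t_0/b_0\le\tau^2$ and $b_0\le1/\tau$. Lemma 3.1 now gives the bound on $U'$.

Next, $\frac{sb}{b+s}=\sum_{j\ge1}b^2(1+b)^{-j-1}(1-z^{-j})$. Hence $M_{ii}(z)=1+\sum_{j\ge1}h_{ij}(1-z^{-j})$ with $h_{ij}\ge0$. Define

$$\phi_i(u)=f_i(x^*+u)-f_i(x^*)-\nabla f_i(x^*)^{\mathsf T}u\ge0 .$$

Convexity gives $g_i(k)^{\mathsf T}(\xi_i(k)-\xi_i(k-j))\ge\phi_i(\xi_i(k))-\phi_i(\xi_i(k-j))$. Multiply by $\rho^{-2k}$ and sum over $k\le K$. The result is at least

$$-(\rho^{-2j}-1)\sum_{k\le K}\rho^{-2k}\phi_i(\xi_i(k)).$$

Finally, $\phi_i(\xi_i)\le g_i^{\mathsf T}\xi_i$, and

$$\sum_jh_{ij}(\rho^{-2j}-1)=(\rho^{-2}-1)\,T_{ii}(1-\rho^{-2})\le12rt_0\le\tfrac12 .$$

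This proves (6). ∎

*C. Supporting lemmas*

The first lemma shows that multiplication by $\theta_m$ is bounded in the energy $\mathcal E$.

**Lemma 3.3:** For every $p\in\mathbb C^N$, we have $\mathcal E(\theta_m\check p)^{1/2}\le7(t_m/\beta)\,\mathcal E(p)^{1/2}$.

**Proof:** We use the standard ground state identity (see, e.g., [16]). For real $\theta$ and complex $u$,

$$|\theta_iu_i-\theta_ju_j|^2=\theta_i\theta_j|u_i-u_j|^2+(\theta_i-\theta_j)(\theta_i|u_i|^2-\theta_j|u_j|^2).$$

Summing against $W_{ij}$ gives

$$\mathcal E(\theta u)\le\|\theta\|_\infty^2\,\mathcal E(u)+\|\theta\|_\infty\|\Lambda\theta\|_\infty\|u\|^2 .$$

Take $u=\check p$ and use (5) and $\|\check p\|^2\le\tau\mathcal E(p)$. The right side is at most $48d^2\tau^216^{-m}\mathcal E(p)$. ∎

The next lemma is the core of the paper.

**Lemma 3.4:** There are absolute constants $\beta\ge4$, $d_0\in(0,\beta^{-2}]$ and $C$ with the following property. If $\|e\|_\infty\le d\le d_0$ and $d^4\tau\ge1$, then for all $u\in\mathbb C^N$ and all $z\ne1$ with $|z|=1$,

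$$\operatorname{Re}\langle u,M(z)G(z)u\rangle\ge-C\alpha d^4\tau\|u\|^2. \tag{7}$$

**Proof:** See the Appendix. ∎

From now on, $\beta$ and $d_0$ have these values. The last lemma turns characteristic roots into runs that respect the initialization of (2).

**Lemma 3.5:** Let $H\ne0$ be a nonnegative diagonal matrix. Suppose that $z$ is not an eigenvalue of $W$ and that $\det(I+G(z)H)=0$. Then there are scalar quadratics with $f_i''=H_{ii}$ and an initial point for which $\limsup_k\|\xi(k)\|^{1/k}\ge|z|$.

**Proof:** Take $p\ne0$ with $(I+G(z)H)p=0$, and put $y=(z-1)Q_2(z)Hp$. Then $z^k(p,y)$ solves the two recursions in (2), and $y-Hp$ has mean zero. The real part of this solution is a correctly initialized run for

$$f_i(x)=\tfrac12H_{ii}x^2+\operatorname{Re}(y-Hp)_i\,x,$$

whose sum is minimized at $0$. The same holds for the imaginary part. At least one of the two runs has the stated growth. ∎

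## IV. MAIN RESULTS

**Theorem 4.1:** There is an absolute constant $c>0$ with the following property. Let Assumptions 2.1 and 2.2 hold, and suppose that

$$\alpha L\,(1+\tau\delta^4)\le c. \tag{8}$$

Then every run of (2) satisfies $\|x(k)-\mathbf 1x^*\|=O((1-r)^k)$, where

$$r=\frac{c\,\bar\alpha\mu}{1+\alpha^2L^2\tau^2}. \tag{9}$$

If every $f_i$ is $\mu$-strongly convex, the same holds with

$$r=\frac{c\,\bar\alpha\mu}{1+\alpha^2\mu L\tau^2}. \tag{10}$$

**Proof:** Both values of $r$ satisfy $r\le c/\tau$ and $r\le c/(\alpha L\tau^2)$. Fix a small absolute constant $c_1\le d_0^4/64$, and define $d$ by $\alpha Ld^4\tau=c_1$. We choose $c$ small compared with $c_1$. Then (8) gives $d\ge2\delta$ and $d^4\tau\ge1$. We first show that, with a suitable multiplier,

$$\langle g,Ug\rangle_K\ge-\frac1{8L}\|g\|_K^2\qquad\text{for all }K. \tag{11}$$

Suppose that $d\le d_0$. Then $\|e\|_\infty\le d$, and we use the multiplier of Section III-B. Lemma 3.2 applies, because $r\le cd^4/(c_1\tau)\le b_0/8$. On the unit circle $\operatorname{Re}\frac1{z-1}=-\frac12$, so (7) also holds with $U$ in place of $MG$. Using the bound on $U'$ to pass to the circle of radius $\rho$, we find

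$$\operatorname{Re}\langle u,U(\rho z)u\rangle\ge-C\alpha(d^4\tau+r\tau^2)\|u\|^2\ge-\frac{C(c_1+c)}L\|u\|^2\qquad(|z|=1).$$

Causality and Parseval's identity, applied to $g$ truncated at time $K$, give (11).

Suppose instead that $d>d_0$. Then $\alpha L\tau\le1/64$. We take $T=0$, so that $M=I$ and $U=\check G$. Inequality (6) is trivial, and (11) follows from Lemma 3.1.

Now put $S=\langle g,\xi\rangle_K$. Smoothness and convexity give $\|g\|_K^2\le LS$. Below, $C_0$ denotes constants that may depend on the problem and the initial point, but not on $K$. By (3),

$$M\xi=\mathbf 1\eta-Ug+\zeta_1,\qquad\|\zeta_1\|_K\le C_0 ,$$

where $\zeta_1$ consists of $M\zeta$ and the response of $T$ to the impulse $\mathbf 1\eta(0)$. The recursion for $\eta$ gives

$$\bar g(k)^{\mathsf T}\eta(k)=\frac{|\eta(k)|^2-|\eta(k+1)|^2}{2\bar\alpha}+\frac{\bar\alpha}2|\bar g(k)|^2 .$$

We sum this with weights $\rho^{-2k}$ and use (6) and (11). This yields

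$$\tfrac12S\le\frac r{\bar\alpha}\|\mathbf 1\eta\|_K^2+\Big(\frac{\alpha L}2+\frac18\Big)S+C_0(1+\sqrt S). \tag{12}$$

It remains to bound $\eta$. Lemma 3.1 gives

$$\|\xi-\mathbf 1\eta\|_K^2\le128\alpha^2\tau^2LS+C_0. \tag{13}$$

For the functions $\phi_i$ in the proof of Lemma 3.2, smoothness and convexity give

$$\phi_i(\eta)\le\phi_i(\xi_i)+\frac{|g_i|^2}{2L}+L|\eta-\xi_i|^2\le g_i^{\mathsf T}\xi_i+L|\eta-\xi_i|^2 .$$

The average of the left side over $i$ is at least $\frac\mu2|\eta|^2$. Therefore

$$\|\mathbf 1\eta\|_K^2\le C\mu^{-1}(1+\alpha^2L^2\tau^2)S+C_0 .$$

If every $f_i$ is $\mu$-strongly convex, then $\mu\|\xi\|_K^2\le S$, and (13) gives the better bound

$$\|\mathbf 1\eta\|_K^2\le C\mu^{-1}(1+\alpha^2\mu L\tau^2)S+C_0 .$$

With the corresponding value of $r$, the first term on the right of (12) is at most $S/8+C_0$. We also have $\alpha L/2\le1/8$. Thus $S$ is bounded uniformly in $K$. So are $\|\mathbf 1\eta\|_K$ and, by (13), $\|\xi\|_K$. This implies $\|\xi(k)\|=O(\rho^k)$. ∎

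The fourth power in (8) cannot be improved.

**Theorem 4.2:** There are absolute constants $c,C>0$ with the following property. Let $\delta\in(0,1]$, and suppose that

$$\tau\ge\frac C{\delta^4},\qquad\alpha L\ge\frac C{\tau\delta^4},\qquad0<\alpha\mu\le\frac{c\,\delta^2}\tau .$$

Then there are a network of at most $C/\delta^3$ agents satisfying Assumption 2.2, step-sizes in $[(1-\delta)\alpha,\alpha]$, and scalar quadratics with curvatures in $[\mu,L]$, for which a run of (2) diverges exponentially.

**Proof:** Let $d=d_1\delta$, where $d_1\le\frac12$ is a small absolute constant. Choose an even $N$ with $|N-64/d^3|\le2$, and set

$$\lambda_1=2/\tau,\qquad\lambda_2=4\lambda_1/d .$$

For large $C$ we have $\lambda_1\le d^4$, and hence $\lambda_2\le4d^3$.

Split the agents into two halves, with agent 1 in the first. Let $J_2$ be the matrix that averages within each half, and take

$$W=J+\frac{J_2-J}{1+\lambda_1}+\frac{I-J_2}{1+\lambda_2}.$$

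This matrix is positive semidefinite, and it is a convex combination of $I$, $J_2$ and $J$. Moreover, $\tau(W)\le3+1/\lambda_1+2/\lambda_2\le\tau$.

Put $a=\alpha/(1+d)$. The first half uses the step-size $a(1-d)$, and the second uses $a(1+d)$. Agent 1 has curvature $\mu+h$, where $ah=2N\lambda_1/d$. All other agents have curvature $\mu$. The hypotheses ensure that $\mu+h\le L$.

Put $s=1-1/z$. On an eigenvector of $W$ with eigenvalue $1/(1+\lambda)$, the matrix $Q_j$ acts as $(1-s)/(s+\lambda)$, multiplied by $1+\lambda$ if $W_j=I$. The range of $I-J_2$ is invariant under $D$. Decomposing the first unit vector $u_1$ into the three eigenspaces gives

$$\frac NaG_{11}=\frac1s+\frac s{(s+\lambda_1)^2}-\frac{2d}{s+\lambda_1}+\frac{(1-d)(N-2)s}{(s+\lambda_2)^2}, \tag{14}$$

up to a factor $1+O(|s|+\lambda_2)$ in each term. Substitute $s=\lambda_1\sqrt d\,\sigma$ with $\frac14\le|\sigma|\le1$. These factors are then $1+O(d^3)$, and expanding (14) gives

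$$\frac{N\lambda_1\sqrt d}aG_{11}=\frac1\sigma+(4-3d)\sigma-d^{3/2}(2+4\sigma^2)+O(d^2). \tag{15}$$

We next account for $\mu$. In this region $\|G\|=O(a/|s|)$, so $\|\mu G\|\le\frac12$. The same decomposition gives

$$|Gu_1|^2+|G^{\mathsf T}u_1|^2=O\Big(\frac{a^2}{N|s|^2}+\frac{a^2|s|^2}{\lambda_2^4}\Big)=O\Big(\frac{a^2}{N|s|^2}\Big).$$

For $H=\mu I+hu_1u_1^{\mathsf T}$, the equation $\det(I+GH)=0$ is equivalent to

$$\frac1h+G_{11}-\mu\,u_1^{\mathsf T}G(I+\mu G)^{-1}Gu_1=0. \tag{16}$$

Multiply (16) by $N\lambda_1\sqrt d/a$. The first term becomes $\frac12d^{3/2}$. The last becomes $O(a\mu/(\lambda_1\sqrt d))=O(cd_1^{-2}d^{3/2})$.

Now put $\sigma=\mathrm i(4-3d)^{-1/2}+d^{3/2}v$ with $|v|\le1$. By (15), the equation becomes

$$8v-\tfrac12+O(\sqrt d+cd_1^{-2})=0,$$

with an error term that is holomorphic in $v$. Choose first $d_1$ and then $c$ small. Rouché's theorem gives a root with $|v-\frac1{16}|<\frac1{32}$. At this root,

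$$2\operatorname{Re}s>\lambda_1d^2/16>\lambda_1^2d\ge|s|^2 .$$

Hence $|1-s|<1$, that is, $|z|>1$. Lemma 3.5 completes the proof. ∎

**Corollary 4.3:** Fix $L>0$, $\tau\ge4$ and $\delta\in[0,1]$. Consider all networks satisfying Assumption 2.2, all objectives satisfying Assumption 2.1 for some $\mu>0$, and all step-sizes with mismatch at most $\delta$. Let $\alpha^*$ be the supremum of the numbers $A$ such that every run with $\max_i\alpha_i\le A$ converges to $\mathbf 1x^*$. Then

$$\alpha^*\asymp\frac1{L(1+\tau\delta^4)}.$$

**Proof:** Theorem 4.1 gives the lower bound. With identical objectives, equal step-sizes and equal initial points, (2) is gradient descent. Hence $\alpha^*\le2/L$, which suffices when $\tau\delta^4\le C$. Otherwise, apply Theorem 4.2 with a small $\mu$. ∎

**Corollary 4.4:** Fix $0<\mu\le L$, $\tau\ge4$ and $\delta\in[0,\frac12]$. For $\alpha>0$, let $\rho(\alpha)$ be the supremum of $\limsup_k\|\xi(k)\|^{1/k}$ over all networks satisfying Assumption 2.2, all step-sizes in $[(1-\delta)\alpha,\alpha]$, all $L$-smooth and $\mu$-strongly convex $f_i$, and all initial points. Put $\mathcal T(\alpha)=1/(1-\rho(\alpha))$ if $\rho(\alpha)<1$, and $\mathcal T(\alpha)=\infty$ otherwise. Then

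$$\inf_{\alpha>0}\mathcal T(\alpha)\asymp\kappa+\tau\sqrt\kappa+\delta^4\tau\kappa .$$

**Proof:** Under (8), formula (10) gives $\mathcal T(\alpha)\le C(1/(\alpha\mu)+\alpha L\tau^2)$. The choice $\alpha L=c\min\{(1+\tau\delta^4)^{-1},\sqrt\kappa/\tau\}$ proves the upper bound.

For the lower bound, assume that $\mathcal T(\alpha)$ is finite. The gradient descent instances show that $\alpha L<2$ and $\mathcal T(\alpha)\ge1/(\alpha\mu)\ge\kappa/2$.

Next take $W=wI+(1-w)J$ with $w=1-2/\tau$, and let $D=\alpha I$ and $H=LI$. On the mean-zero vectors, the characteristic equation is

$$(z-w)^2+\alpha Lw^j(z-1)=0,$$

where $j\in\{0,1,2\}$ depends on the variant. It has a root in $(w,1)$, and this root satisfies $1-z\le16/(\alpha L\tau^2)$. By Lemma 3.5, $\mathcal T(\alpha)\ge\alpha L\tau^2/16$. Together with $\mathcal T(\alpha)\ge1/(\alpha\mu)$, this gives $\mathcal T(\alpha)\ge\tau\sqrt\kappa/4$.

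For the third term we may assume that $\tau\delta^4\ge C$. Since no run diverges, Theorem 4.2 forces $\alpha L<C/(\tau\delta^4)$ or $\alpha\mu>c\delta^2/\tau$. In the first case, $\mathcal T(\alpha)\ge1/(\alpha\mu)\ge\delta^4\tau\kappa/C$. In the second, $\mathcal T(\alpha)\ge\alpha L\tau^2/16\ge c\delta^2\tau\kappa/16$. Either bound suffices. ∎

**Remark 4.1:** For every $c_0>0$ and $k>1$, the rule $\alpha_i=c_0/L_i$ diverges on some problem whose exact smoothness constants satisfy $\max_iL_i\le k\min_iL_i$. To see this, apply Theorem 4.2 with $\alpha=1$, $L=c_0$, $\delta=1-1/k$, large $\tau$ and small $\mu$. Then add to $f_i$ a second, decoupled coordinate with curvature $c_0/\alpha_i$.

**Remark 4.2:** The example in Theorem 4.2 has $\tau(W)\asymp1/\gamma$. The threshold in Corollary 4.3 can therefore be written as $L^{-1}\min\{1,\gamma/\delta^4\}$, up to a factor $O(\log N)$. All lower bounds here are worst-case statements, and a particular network may tolerate a larger mismatch.

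## V. AN EXPLICIT EXAMPLE

The instability can be checked by hand with two agents. Let $W$ have eigenvalues $1$ and $1/(1+\epsilon)$, and take $W_1=W_2=W$. Let agent 1 have curvature $L$ and agent 2 have curvature $0$.

If $\alpha_1=\alpha_2=48\epsilon/L$, Theorem 4.1 gives geometric convergence for all small $\epsilon$. Now reduce $\alpha_1$ to zero and keep $\alpha_2$. With $s=1-1/z=\epsilon\sigma$, the equation $1+LG_{11}=0$ becomes

$$(\sigma+3)(\sigma^2-\sigma+4)=12\epsilon\sigma .$$

It has two roots near $\frac12(1\pm\mathrm i\sqrt{15})$, for which $|z|=1+\epsilon/2+O(\epsilon^2)$. By continuity, roots with $|z|>1$ persist for small positive $\alpha_1$. Thus one agent can make a convergent iteration diverge by reducing its own step-size.

## VI. CONCLUSIONS AND FUTURE WORK

On fixed undirected networks with positive semidefinite weights, a step-size mismatch enters both the worst-case stability threshold and the tuned complexity of gradient tracking through the product $\tau\delta^4$. The agents can use step-sizes of order $1/L$ on all such networks exactly when they agree to a relative accuracy of order $\tau^{-1/4}$.

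We have not optimized the absolute constants. The convergence proof uses the symmetry and time invariance of $W$, so it does not cover the time-varying directed setting of [5]. It would also be useful to find the threshold of each individual network, and to treat step-sizes that vary in time.

## APPENDIX

**Proof of Lemma 3.4:** By conjugation, we may take $z=\exp(\mathrm i\omega)$ with $0<\omega\le\pi$. The constants in $O(\cdot)$ are absolute and do not depend on $\beta$, which is fixed at the end.

*Step 1: Reduction to the imaginary axis.* Put $R=(\mathrm i\omega I+\Lambda)^{-1}$. For $w\in[0,1]$, we have $|z-w|\ge\max\{1-w,\omega/\pi\}$. Both $z-1$ and $1-1/z$ differ from $\mathrm i\omega$ by at most $\omega^2/2$. It follows that $\|Q_j-R\|=O(1)$ and $\|Q_j\|+\|R\|=O(1/\omega)$. Hence

$$\|G-\mathrm i\omega RDR\|=O(\alpha),\qquad\|G\|=O(\alpha/\omega).$$

We also have

$$\frac{sb}{b+s}-\frac{s'b}{b+s'}=\frac{b^2(s-s')}{(b+s)(b+s')}.$$

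With (4), this gives $\|M(z)-I-\mathrm i\omega T(\mathrm i\omega)\|\le\omega/2$, and $\|I+\mathrm i\omega T(\mathrm i\omega)\|\le2$.

From now on let $s=\mathrm i\omega$ and $\hat D=I+E$. Since $d^4\tau\ge1$, it suffices to prove

$$X:=\operatorname{Re}\big\langle u,(I+sT(s))\,sR\hat DRu\big\rangle\ge-O(\beta^3d^4\tau)\|u\|^2. \tag{17}$$

If $\omega>b_{m_*}$, then $|X|=O(1/b_{m_*})\|u\|^2$, and (4) gives $1/b_{m_*}\le512\beta^3d^4\tau$. We may therefore assume that $\omega\le b_{m_*}$.

*Step 2: The active scale.* Let $l$ be the smallest index with $\omega\le b_l$. If $l\ge1$, then $\omega>b_l/8$. Put

$$\chi_m=\frac{b_m}{b_m+s},\qquad\psi=\sum_m\chi_m\theta_m,\qquad1+s\sum_mt_m\chi_m=\nu+\mathrm i\omega t,$$

with $\nu$ and $t$ real. Then $I+sT(s)=(\nu+\mathrm i\omega t)I+s\operatorname{diag}(\psi)$.

We have $|\chi_m|\le\min\{1,b_m/\omega\}$ and $|1-\chi_m|\le\min\{1,\omega/b_m\}$. Summing geometric series gives $\sum_mt_m|\chi_m|\le10t_l$. Since $t=\sum_mt_mb_m^2/(b_m^2+\omega^2)$, it follows from this and (5) that

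$$\tfrac12t_l\le t\le10t_l,\qquad0\le\nu-1=O(\omega t),\qquad\|\psi\|_\infty=O(t/\beta). \tag{18}$$

We shall also need

$$Y:=\min\Big\{d\sqrt{\tau/t},\ \frac d{\omega t}\Big\}=O(\beta^{-1/2}). \tag{19}$$

Indeed, if $4^ld\le1$, then $d^2\tau/t\le2\cdot4^ld/\beta\le2/\beta$. Otherwise $l\ge1$, and $\omega t\ge t_lb_l/16\ge\beta d/16$.

*Step 3: The main term.* Let $u\ne0$, and write

$$u=(\omega^2I+\Lambda^2)q,\qquad p=R\hat DRu=R\hat D(\Lambda-sI)q .$$

By homogeneity, we may normalize so that

$$\mathcal E(q)+t\omega^2\|q\|^2+t^3\|\Lambda^2q\|^2=1 .$$

For $\lambda\ge0$, both $\frac32t\lambda^2$ and $t^2\lambda^3$ are at most $\lambda+t^3\lambda^4$. Consequently

$$\|\Lambda q\|\le t^{-1/2},\qquad\omega\|q\|\le t^{-1/2},\qquad\|\Lambda^{3/2}q\|\le t^{-1},\qquad\|\check q\|\le\sqrt\tau. \tag{20}$$

The adjoint of $R$ maps $u$ to $(\Lambda+sI)q$. Writing $\|a\|_{\hat D}^2=\langle a,\hat Da\rangle$, we obtain

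$$\langle u,sp\rangle=2\omega^2\operatorname{Re}\langle\Lambda q,\hat Dq\rangle+\mathrm i\omega\big(\|\Lambda q\|_{\hat D}^2-\omega^2\|q\|_{\hat D}^2\big).$$

Therefore

$$\frac X{\omega^2}=2\nu\mathcal E(q)+t\omega^2\|q\|_{\hat D}^2-t\|\Lambda q\|_{\hat D}^2+2(\nu-1)\operatorname{Re}\langle\Lambda q,Eq\rangle+B,$$

where

$$B=2\operatorname{Re}\langle\Lambda q,Eq\rangle-\operatorname{Re}\langle u,\psi p\rangle .$$

Since $\frac12I\preceq\hat D\preceq\frac32I$, the first three terms add up to at least

$$\mathcal E(q)+\tfrac12t\omega^2\|q\|^2-t^3\|\Lambda^2q\|^2 .$$

The fourth term is $O(d)$, by (18) and (20). Using the normalization, we get

$$\frac X{\omega^2}\ge\tfrac12-\tfrac32t^3\|\Lambda^2q\|^2-O(d)-|B|. \tag{21}$$

*Step 4: The cancellation.* Since $\Lambda v_0=e$,

$$\langle u,\psi p\rangle=B_1+B_2+B_3-2\bar p\,\langle\Lambda q,e\rangle,$$

where

$$B_1=\omega^2\langle q,\psi p\rangle,\qquad B_2=\langle\Lambda^2q,\psi\check p\rangle,\qquad B_3=\bar p\,\langle\Lambda^2q,\psi+2v_0\rangle .$$

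Also $Eq=\bar qe+E\check q$. Thus

$$B=2\operatorname{Re}\langle\Lambda q,E\check q\rangle+2\operatorname{Re}\big[(\bar q+\bar p)\langle\Lambda q,e\rangle\big]-\operatorname{Re}(B_1+B_2+B_3). \tag{22}$$

Taking means in the definition of $p$ gives

$$\bar q+\bar p=-\langle e,\check q\rangle+\frac{\langle e,\Lambda q\rangle}s .$$

The last term contributes $|\langle e,\Lambda q\rangle|^2/s$ to the bracket in (22), and this number is purely imaginary. The first two terms of (22) are therefore $O(d\|\Lambda q\|\|\check q\|)$. By (20), this is $O(Y)$.

*Step 5: The remainders.* By (20), $\|(\Lambda-sI)q\|^2\le2/t$. Hence $\|p\|=O(1/(\omega\sqrt t))$. With (18) and (20), this gives $B_1=O(1/\beta)$.

For $B_2$, write $p=R(\Lambda-sI)q+RE(\Lambda-sI)q$. The operator $R(\Lambda-sI)$ is unitary and commutes with $\Lambda$, so the first summand has energy $\mathcal E(q)\le1$. The energy of the second is at most

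$$\sup_{\lambda\ge1/\tau}\frac\lambda{\lambda^2+\omega^2}\cdot\frac{2d^2}t\le\min\{\tau,1/\omega\}\,\frac{2d^2}t\le2Y^2+2dY .$$

Thus $\mathcal E(p)=O(1)$. Lemma 3.3 and the triangle inequality give $\mathcal E(\psi\check p)^{1/2}=O(t/\beta)$. It follows that

$$|B_2|\le\|\Lambda^{3/2}q\|\,\mathcal E(\psi\check p)^{1/2}=O(1/\beta).$$

For $B_3$, note that $\psi+2v_0=-\sum_m(1-\chi_m)\theta_m$. If $m<m_*$, then $\Lambda^2(v_m-v_{m+1})$ is obtained from $e$ by a function of $\Lambda$ whose value at $\lambda$ lies between $0$ and

$$\frac{\lambda a_{m+1}}{\lambda+a_{m+1}}\le\tfrac12\sqrt{\lambda a_{m+1}} .$$

Hence $|\langle\Lambda^2q,\theta_m\rangle|\le4d\sqrt{a_m}$. For the last index, $|\langle\Lambda^2q,\theta_{m_*}\rangle|\le2d\|\Lambda q\|\le2d/\sqrt t$.

The numbers $\sqrt{a_m}$ grow like $4^m$, while $\sqrt{a_m}/b_m$ decay like $2^{-m}$. So

$$\sum_m\min\{1,\omega/b_m\}\sqrt{a_m}=O\big(\omega\sqrt{a_l}/b_l\big).$$

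Using $|\bar p|=O(1/(\omega\sqrt t))$, (4) and (18), we conclude that

$$|B_3|=O\Big(\frac{d\sqrt{a_l}}{b_l\sqrt{t_l}}+\frac d{t_{m_*}b_{m_*}}\Big)=O(\beta^{-1/2}+d).$$

*Step 6: Conclusion.* Steps 4 and 5, together with (19), show that $|B|=O(\beta^{-1/2}+d)$. Choose $\beta$ large and $d_0\le\beta^{-2}$ small, so that the last two terms of (21) total at most $\frac12$ in absolute value. Since $\|\Lambda^2q\|\le\|u\|$,

$$X\ge-\tfrac32\omega^2t^3\|u\|^2\ge-1500\,b_l^2t_l^3\|u\|^2=-1500\,\beta^3d^4\tau\|u\|^2 .$$

This is (17). ∎
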